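# Learning from Uncertain Similarity Data with the Optimal Error Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertain similarity learning (Wei et al. 2025) trains a classifier from triplets whose first instance shares its label with at least one of the other two. Existing guarantees rewrite the risk through pointwise marginals, and their constants grow like $1/|\pi_+-\pi_-|$, where $\pi_\pm$ are the class priors. We construct a risk estimator that is exactly unbiased and whose variance asymptotically attains the Cramér–Rao bound at every distribution. It needs no smoothness of the densities, no class overlap and no unlabeled data. Its uniform deviation has the exact local minimax constant, and so does the excess risk of its minimizer in smooth models. In the leading term of the estimation error bound, $1/|\pi_+-\pi_-|$ is replaced by at most $1/(1-2R_{\rm Bayes})$, whereas the variance of every risk rewriting diverges at balanced priors. The optimality results extend to every tuple setting with a known label law whose marginals determine the class-conditional distributions.

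## 1 Introduction

Class labels are often too costly or too sensitive to collect. Weakly supervised learning replaces them with indirect information, such as positive and unlabeled data (Kiryo et al. 2017), unlabeled sets with different priors (Lu et al. 2019), or similar pairs (Bao, Niu, and Sugiyama 2018).

In a similar pair, one disclosed label reveals the other. Wei et al. (2025) therefore proposed uncertain similarity triplets. They rewrite the classification risk in terms of triplets and unlabeled data. Their main theorem bounds the estimation error by $O(N_{US}^{-1/2}+N_U^{-1/2})$, where $N_{US}$ and $N_U$ are the two sample sizes.

However, this rate does not say how much information a triplet carries. The hidden constant diverges as the priors become balanced, even when the classes are perfectly separated. Moreover, the estimator ignores which instances appeared together.

To recover this information, we use the fact that the joint law of a triplet is a known polynomial in its marginals. The discrepancy between the two can be estimated by a statistic whose mean is exactly zero. Regressing the rewritten risk on this statistic removes all avoidable first-order variance and adds no bias. Our contributions are the following.

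(1) We give an exactly unbiased risk estimator whose variance is asymptotically minimal among all unbiased estimators, at every distribution (Theorem 4).

(2) We prove a finite-sample estimation error bound, together with lower bounds for arbitrary procedures (Theorem 6). The constants match exactly for the uniform deviation and for the excess risk of smooth models. For general classes and overlapping distributions, the excess-risk constants match within a factor $2+\sqrt2$.

(3) We show that the gain over every risk rewriting is unbounded. When labels are deterministic, the optimal variance equals that of fully labeled data (Theorem 7).

## 2 Related Work

**Similarity and Tuple Learning.** Bao, Niu, and Sugiyama (2018) introduced risk rewriting for similar pairs, and Cui et al. (2020) applied it to the position-wise marginals of comparison triplets. The closest general result is that of Huang et al. (2025), who invert these marginals under arbitrary label constraints and prove Rademacher bounds. Our baseline estimator is of their type. Bao et al. (2022) use products of predictions on similar and dissimilar pairs. This avoids the singularity at balanced priors, with an $n^{-1/4}$ bound up to label permutation.

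**Variance Reduction and Efficient Estimation.** Earlier work minimizes the variance of a rewritten risk within finite-dimensional linear families. Examples are the weights inside a pair (Bao, Niu, and Sugiyama 2018) and combinations of component risks in semi-supervised learning (Hirose, Irobe, and Kanamori 2026). Efficient estimators are known for semi-supervised inference (Xu, Witten, and Shojaie 2025) and for the weights of multi-view mixtures with bounded density ratios (Gassiat, Rousseau, and Vernet 2018). These results do not cover risk estimation from tuples.

Our construction combines established ideas:

- calibration weights (Deville and Särndal 1992);
- regularization of infinitely many moment conditions (Carrasco and Florens 2000);
- kernel control variates with sample splitting (Oates, Girolami, and Chopin 2017);
- U-statistic bias removal (Hoeffding 1948; Robins et al. 2008).

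The lower bounds use the Hájek–Le Cam theory (van der Vaart 1998). The new ingredient is a family of exactly centered controls for tuple data that is complete at every distribution.

## 3 Methodology

This section computes the law of a triplet, constructs the estimator, and states its guarantees.

### 3.1 Preliminaries

**Ordinary Classification.** Let $\mathcal X\subset\mathbb R^d$ be Borel and $\mathcal Y=\{+1,-1\}$. The priors $\pi_y>0$ are known. The class-conditional distributions $\mu=(P_y)_y$ are unknown and arbitrary, and $P=\sum_y\pi_yP_y$. We write $Gh=\int h\,dG$. For a bounded measurable $a:\mathcal X\times\mathcal Y\to\mathbb R$ and finite signed measures $\nu=(\nu_y)_y$, put
$$\nu(a)=\sum_y\pi_y\int a(x,y)\,\nu_y(dx).$$
For $f\in\mathcal F$, let $\ell_f(x,y)=\ell(f(x),y)$, scaled to lie in $[0,1]$. The risk is $R_\mu(f)=\mu(\ell_f)$, and the excess risk is $\mathcal E_\mu(f)=R_\mu(f)-\inf_{\mathcal F}R_\mu$. Distances between measures are in total variation. We assume that suprema are measurable and that empirical minima are attained.

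**Uncertain Similarity Classification.** We use the sampling model of Wei et al. (2025).

**Definition 1 (Uncertain Similarity Triplet).** *Draw independent labeled examples $(x,y),(x',y'),(x'',y'')$, condition on the event that $y=y'$ or $y=y''$, and erase the labels. We call $x$ the anchor and $x',x''$ the companions.*

The data are $N_{US}$ independent triplets and $N_U\ge0$ independent draws from $P$. Like Wei et al., we assume $b:=\pi_+-\pi_-\ne0$. Let $\eta(x)=\Pr(y=+1\mid x)$, and set
$$\zeta=1-\pi_+\pi_-,\qquad \kappa=\zeta/b,\qquad u=\eta-\pi_+,\qquad \Gamma=uP=\pi_+\pi_-(P_+-P_-).$$
Also write $\bar a=\sum_y\pi_ya(\cdot,y)$ and $\tilde a=a(\cdot,+1)-a(\cdot,-1)$.

**Lemma 2.** *The law of a triplet is*
$$P_{US}=P^{\otimes3}+\zeta^{-1}\big(b\,\Gamma\otimes P\otimes P+\Gamma\otimes\Gamma\otimes P+\Gamma\otimes P\otimes\Gamma-P\otimes\Gamma\otimes\Gamma\big),\tag{1}$$
*and $P_{US}\le\zeta^{-1}P^{\otimes3}$. The anchor has law $P+\Gamma/\kappa$, and each companion has law $P$. The two companions have joint law $P\otimes P-\zeta^{-1}\Gamma\otimes\Gamma$. Moreover,*
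$$\mu(a)=P\bar a+\Gamma\tilde a=\mathbb E\big[\bar a(x')+\kappa\{\tilde a(x)-\tilde a(x')\}\big].\tag{2}$$

Appendix A gives the proof. Lemma 2 shows that the companions already serve as unlabeled data.

It also corrects Lemma 3 of Wei et al., whose pointwise density has total mass $2(\pi_+^2+\pi_-^2)/\zeta\ge4/3$. Their empirical risk is biased as a result. At $\pi_+=0.6$, it assigns the constant negative classifier a zero-one risk of $-0.1$ instead of $0.6$. We therefore compare with the repaired rewriting (2), which carries the same factor $1/|b|$.

### 3.2 Efficient Learning from Uncertain Similarity Data

**Blocks.** Fix integers $s\ge1$ and $s_U\ge0$, and let $N_{US}=sn$ and $N_U=s_Un$. The data form $n$ i.i.d. blocks $Z_i$, each with $m=3s+s_U$ instances. The hidden labels of a block have a known law $w$ on $\mathcal Y^m$, with marginals $w_1,\dots,w_m$. Define
$$T(\nu^1,\dots,\nu^m)=\sum_{\mathbf y}w(\mathbf y)\,\nu^1_{y_1}\otimes\cdots\otimes\nu^m_{y_m}.$$
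A block has law $Q_\mu=T(\mu,\dots,\mu)$. The derivative of this law is $T'_\mu\nu=\sum_jT(\mu,\dots,\nu,\dots,\mu)$, with $\nu$ in slot $j$.

There are known numbers $\alpha_{yj}$ such that
$$\sum_j\alpha_{yj}w_j(y')=\mathbf 1\{y=y'\}.\tag{3}$$
The signed measures $M_y(z)=\sum_j\alpha_{yj}\delta_{x_j}$ then have mass one, and $\mathbb EM(Z)=\mu$. By Lemma 2 we may take
$$M_y=\delta_C+(y\kappa/\pi_y)(\delta_A-\delta_C),$$
where $\delta_A$ and $\delta_C$ are the empirical measures of the anchors and of the other instances in the block. The rewritten loss is $L_a(z)=M(z)(a)$, and we abbreviate $L_f=L_{\ell_f}$.

The rest of Section 3 uses only the form of $Q_\mu$ and (3). It therefore holds for any finite label set and any known $w$ for which $(w_j(y))_{j,y}$ has full column rank. This includes similar-unlabeled learning and the settings of Huang et al. (2025). Constants $C$ depend only on $(w,\alpha,\pi)$.

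**Information Bound.** A *direction* is a family $\nu=(\nu_y)$ of finite signed measures of mass zero. It is *admissible* if $T'_\mu\nu=S_\nu Q_\mu$ for some *score* $S_\nu\in L^2(Q_\mu)$. Let $\mathcal S_\mu$ be the space of scores, and define
$$V_\mu(a)=\sup\{\nu(a)^2:\ \nu\text{ admissible},\ \mathbb ES_\nu^2\le1\}.$$

Let $e$ be the Hilbert-space feature map of the kernel $\exp(-\|x-x'\|^2)$, and let $\Phi(z)=e(x_1)\otimes\cdots\otimes e(x_m)$. Write $e[G]=\int e\,dG$ and $\Phi[G]=\int\Phi\,dG$. The control variates are built from
$$W_\mu(z)=\Phi\big[\delta_z-Q_\mu-T'_\mu(M(z)-\mu)\big].$$
This formula also makes sense when $\mu$ consists of signed measures.

**Lemma 3.** *For every $\mu$, the space $\mathcal S_\mu$ is the orthogonal complement of the functions $\langle\beta,W_\mu\rangle$ in the mean-zero subspace of $L^2(Q_\mu)$. Every admissible $\nu$ satisfies $\mathbb E[L_aS_\nu]=\nu(a)$. If $\Pi$ is the projection onto $\mathcal S_\mu$, then*
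$$V_\mu(a)=\mathbb E(\Pi L_a)^2=\inf_\beta\operatorname{Var}_\mu\big(L_a-\langle\beta,W_\mu\rangle\big).$$

Appendix B gives the proof. By Lemma 3, regression on $W_\mu$ reaches the information bound. Since $W_\mu$ depends on $\mu$, we need an observable substitute for its sample mean.

**Empirical Risk.** Let $n\ge2m$ be even, split the blocks into halves $I_1,I_2$, and put $\rho=n^{-1/4}$. Write $\mathbb P_k$ for the average over $I_k$. For $k=1,2$, define
$$D_k=\mathbb P_k\Phi-\operatorname*{ave}_{i_1,\dots,i_m\in I_k\text{ distinct}}\Phi\big[T(M(Z_{i_1}),\dots,M(Z_{i_m}))\big],$$
$$\hat\mu_k=\mathbb P_kM,\qquad \widehat W_k=W_{\hat\mu_k},\qquad \widehat\Sigma_k=\mathbb P_k(\widehat W_k\otimes\widehat W_k).$$
Block $i\in I_k$ receives the weight
$$\omega_i=1-\big\langle\widehat W_k(Z_i),(\widehat\Sigma_k+\rho)^{-1}D_{3-k}\big\rangle.$$
The estimator and the classifier are
$$\widehat R(a)=\frac1n\sum_{i=1}^n\omega_iL_a(Z_i),\qquad \widehat R(f)=\widehat R(\ell_f),\qquad \hat f\in\arg\min_{\mathcal F}\widehat R.$$
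The weights depend on neither the loss nor $\mathcal F$. They are obtained once, by solving two linear systems in Gram matrices, in polynomial time for fixed $m$.

**Theorem 4.** *For every $\mu$ and every bounded $a$:*

*(i) $\mathbb E_\mu\widehat R(a)=\mu(a)$.*

*(ii) For every $n$, any statistic $U$ that is unbiased for $\mu'(a)$ under all $\mu'$ satisfies $n\operatorname{Var}_\mu U\ge V_\mu(a)$.*

*(iii) If $\mu_n\to\mu$ and $a_n\to a$ uniformly, then $\limsup_n n\operatorname{Var}_{\mu_n}\widehat R(a_n)\le V_\mu(a)$.*

Appendix C gives the proof. In particular, $n\operatorname{Var}_\mu\widehat R(a)\to V_\mu(a)$. One weighting rule is thus optimal for all distributions and all losses.

### 3.3 Estimation Error Bound

For a class $\mathcal A$ of functions bounded by one and independent standard normal $g_i$, define
$$\mathfrak G_n=\mathbb E\sup_{a\in\mathcal A}\Big|\frac1n\sum_ig_iL_a(Z_i)\Big|,\qquad r_n=n^{-1/4}\mathfrak G_n+n^{-5/8},$$
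$$E_n=\mathbb E\sup_{a\in\mathcal A}|\widehat R(a)-\mu(a)|,\qquad \sigma_n^2=\sup_{a\in\mathcal A}n\operatorname{Var}\widehat R(a).$$

**Lemma 5.** *We have $E_n\le\sqrt{2\pi}\,\mathfrak G_n+Cr_n$ and $\sigma_n\le\sup_a\operatorname{sd}(L_a)+Cn^{-1/8}$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{a\in\mathcal A}|\widehat R(a)-\mu(a)|\le E_n+\sigma_n\sqrt{\frac{2\ln(4/\delta)}n}+Cr_n\ln(4/\delta).$$

Appendix D gives the proof. Lemma 5 says that reweighting preserves the Gaussian complexity bound of the rewritten risk, up to lower-order terms. We next identify the best possible leading terms, taking $\mathcal A=\{\ell_f:f\in\mathcal F\}$.

Let $\mathbb G_\mu$ be the centered Gaussian process on $\mathcal F$ with covariance $\mathbb E[\Pi L_f\,\Pi L_{f'}]$. Its expected suprema are taken as limits over finite subsets. Put
$$\mathcal F_\tau=\{f:\mathcal E_\mu(f)\le\tau\},\qquad \Lambda_\mu=\lim_{\tau\downarrow0}\mathbb E\sup_{\mathcal F_\tau}\mathbb G_\mu.$$
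For a quantity $q_n(\mu')$ computed under $\mu'$, define its local worst case by
$$\overline{\rm loc}\;q_n=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\sup_{\|\mu'-\mu\|\le\epsilon}q_n(\mu').$$
Define $\underline{\rm loc}$ in the same way with $\liminf$. We use two conditions.

**(E)** The covering numbers satisfy $\int_0^1\sup_G\sqrt{\ln N(\epsilon,\{\ell_f\},L^2(G))}\,d\epsilon<\infty$, where $G$ ranges over probability measures. This covers VC classes with the zero-one loss, and fixed Lipschitz networks with bounded weights, bounded inputs and a Lipschitz loss.

**(S)** The class is indexed by $\vartheta$ in a compact convex set $\Theta\subset\mathbb R^p$. The loss $\ell_\vartheta$ has uniformly bounded continuous derivatives in $\vartheta$ up to order three. The risk $R_\mu$ has a unique minimizer $\vartheta^*$, which is interior and has Hessian $H\succ0$. In this case, define the symmetric matrix $\Omega$ by $v^\top\Omega v=V_\mu(v^\top\nabla\ell_{\vartheta^*})$.

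**Theorem 6.** *Let $\mu$ be arbitrary. Let $\widetilde R$ be any sequence of risk estimators, biased or not, and let $\tilde f$ be any sequence of learners with values in $\mathcal F$.*

*(a) For every $\mathcal F$, with probability at least $1-\delta$,*
$$\mathcal E_\mu(\hat f)\le2\sup_f|\widehat R(f)-R_\mu(f)|\le2E_n+2\sigma_n\sqrt{\frac{2\ln(4/\delta)}n}+Cr_n\ln(4/\delta).$$

*(b) Under (E), $\overline{\rm loc}\;\sigma_n^2\le\sup_fV_\mu(\ell_f)$, and*
$$\overline{\rm loc}\;\sqrt n\,E_n\ \le\ \mathbb E\sup_{\mathcal F}|\mathbb G_\mu|\ \le\ \underline{\rm loc}\;\sqrt n\,\mathbb E\sup_f|\widetilde R(f)-R(f)|.$$

*(c) Under (E), $\overline{\rm loc}\;\sqrt n\,\mathbb E\,\mathcal E(\hat f)\le\Lambda_\mu$. If also $P_y\ge cP$ for all $y$ and some $c>0$, then*
$$\underline{\rm loc}\;\sqrt n\,\mathbb E\,\mathcal E(\tilde f)\ge\Lambda_\mu/(2+\sqrt2).$$

*(d) Under (S),*
$$\overline{\rm loc}\;n\,\mathbb E\,\mathcal E(\hat f)\ \le\ \tfrac12\operatorname{tr}(H^{-1}\Omega)\ \le\ \underline{\rm loc}\;n\,\mathbb E\,\mathcal E(\tilde f).$$

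Appendix E gives the proof. Part (b) shows that no estimator improves the leading complexity term in (a). Part (c) treats the $n^{-1/2}$ regime, in which several hypotheses compete for the minimum. Part (d) gives the exact constant in the $n^{-1}$ regime. The competitors may be tailored to $\mu$, while $\hat f$ uses no knowledge of it.

## 4 Comparison with Risk Rewriting

We now evaluate $V_\mu$ for uncertain similarity triplets. Let $R_{\rm Bayes}$ be the Bayes zero-one error, and put
$$\gamma=\sqrt{P(2\eta-1)^2}\ \ge\ P|2\eta-1|=1-2R_{\rm Bayes}\ \ge\ |b|.$$
A *risk rewriting* is the average of a fixed bounded function $\phi$ over the triplets plus the average of a fixed bounded function $\psi$ over the unlabeled points, required to be unbiased under every $\mu$. We allow $\phi$ to depend on the whole triplet.

**Theorem 7.** *For every $\mu$ and every bounded $a$:*

*(i) Every risk rewriting of $\mu(a)$ has variance at least*
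$$\frac{\kappa^2}{N_{US}}\sum_y\pi_y^3\operatorname{Var}_{P_y}(\tilde a).$$

*(ii) The optimal variance satisfies*
$$\sqrt{\frac{V_\mu(a)}n}\le\frac{\operatorname{sd}_P(\bar a)}{\sqrt{2N_{US}+N_U}}+\frac{2\operatorname{sd}_P(\tilde a)}{\gamma\sqrt{N_{US}}}.$$

*(iii) Suppose $P_+\perp P_-$. Let $N_y$ be the expected number of class-$y$ instances among all $3N_{US}+N_U$ instances. Then*
$$\frac{V_\mu(a)}n=\sum_y\frac{\pi_y^2\operatorname{Var}_{P_y}(a(\cdot,y))}{N_y}.$$

Appendix F gives the proof. Fix $P_+\ne P_-$ and let $b\to0$. The bound in (i) grows like $b^{-2}$ unless $\tilde a$ is constant within each class, while the bound in (ii) stays bounded. Taking $a=v^\top\nabla\ell_{\vartheta^*}$ gives the same separation for the gradient covariance that determines the excess risk in Theorem 6(d).

The expression in (iii) is the variance of the stratified supervised estimator with $N_y$ labeled examples of class $y$. Thus erasing deterministic labels costs nothing to first order.

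For the zero-one loss, $\operatorname{Var}_{P_y}(\tilde a)=4\operatorname{Var}_{P_y}(a(\cdot,y))$. Since $N_y\ge2\pi_yN_{US}$, the bound in (i) is at least $8\kappa^2\min_y\pi_y^2$ times the value in (iii). This factor exceeds $18$ at the priors $0.4$ and $0.6$ used by Wei et al.

The next result has the form of their estimation error bound.

**Corollary 8.** *Assume (E), and let $\ell$ be $L_\ell$-Lipschitz. Suppose $\mathcal F\subset L^2(P)$ has Rademacher complexity $\mathfrak R_N(\mathcal F)\le C_{\mathcal F}/\sqrt N$ under $P$. Fix $\delta\in(0,1)$. Along every sequence $\mu_n\to\mu$, with probability at least $1-\delta$,*
$$\mathcal E_{\mu_n}(\hat f)\le2\sup_f|\widehat R(f)-R_{\mu_n}(f)|\le\frac{20L_\ell C_{\mathcal F}+6+6\sqrt{2\ln(4/\delta)}+o(1)}{\gamma\sqrt{N_{US}}}.$$

Appendix G gives the proof. The factor $1/|b|$ has become $1/\gamma$. The term $N_U^{-1/2}$ has disappeared, and $N_U=0$ is allowed.

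## 5 Conclusion

We determined the smallest asymptotic variance with which the classification risk can be estimated from uncertain similarity triplets. One reweighting of the data attains it while remaining exactly unbiased. It also yields the exact local minimax constants for uniform risk estimation and for learning smooth models. For distinct class-conditional distributions, the first-order singularity at balanced priors is a cost of risk rewriting that can be avoided.

## A. Proof of Lemma 2

Let $\eta_0,\eta_1,\eta_2$ be the values of $\eta$ at the three instances. Given the instances, the conditioning event has probability
$$1-\eta_0(1-\eta_1)(1-\eta_2)-(1-\eta_0)\eta_1\eta_2=1-\eta_0+\eta_0\eta_1+\eta_0\eta_2-\eta_1\eta_2.$$
Substituting $\eta_j=\pi_++u_j$ gives $\zeta+bu_0+u_0u_1+u_0u_2-u_1u_2$. This is at most one, and its mean is $\zeta$ because $Pu=0$. Dividing by $\zeta$ proves (1) and the domination. Integration gives the marginals, and (2) follows from $\pi_yP_y=\pi_yP+y\Gamma$. $\square$

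## B. Proof of Lemma 3

For a direction $\nu$, the $j$-th marginal of $T'_\mu\nu$ is $\sum_yw_j(y)\nu_y$, since the terms with $\nu$ in another slot integrate to zero. Hence (3) gives
$$\int M\,d(T'_\mu\nu)=\nu.\tag{4}$$
In particular, $\mathbb E[L_aS_\nu]=\nu(a)$ for admissible $\nu$. Every score has mean zero, and so does $W_\mu$.

Let $\xi\in L^2(Q_\mu)$ have mean zero. Then $\nu=\mathbb E[\xi M]$ is a direction, and
$$\mathbb E[\xi W_\mu]=\Phi[\xi Q_\mu-T'_\mu\nu].$$
The map $G\mapsto\Phi[G]$ is injective on finite signed measures. Indeed, $\|\Phi[G]\|^2$ is the integral of the squared modulus of the Fourier transform of $G$ against a Gaussian density. Thus $\mathbb E[\xi W_\mu]=0$ implies $\xi=S_\nu$.

Conversely, if $\xi=S_{\nu'}$, then $\nu=\nu'$ by (4), and so $\mathbb E[\xi W_\mu]=0$. This identifies $\mathcal S_\mu$ and shows that it is closed. Both formulas for $V_\mu$ now follow from the projection theorem. $\square$

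## C. Proof of Theorem 4

**Part (i).** Put $\hat c_{k,a}=\mathbb P_k(L_a\widehat W_k)$ and $\hat\beta_{k,a}=(\widehat\Sigma_k+\rho)^{-1}\hat c_{k,a}$. With $\mathbb P$ the average over all blocks,
$$\widehat R(a)=\mathbb PL_a-\tfrac12\sum_k\langle\hat\beta_{k,a},D_{3-k}\rangle.\tag{5}$$
By independence and multilinearity, each term of the average in $D_k$ has mean $\Phi[Q_\mu]$. Hence $\mathbb ED_k=0$. Since $\hat\beta_{k,a}$ is bounded and independent of $D_{3-k}$, part (i) follows.

**Part (ii).** First let $\nu=\mu'-\mu$. For $t\in[0,1]$, the measure $Q_{\mu+t\nu}^{\otimes n}$ is a polynomial in $t$. Its coefficients are dominated by a multiple of $Q_{(\mu+\mu')/2}^{\otimes n}$, so $U$ is integrable against them. Comparing linear coefficients in the unbiasedness identity gives
$$\sum_{i=1}^n\int U\,d\big(Q_\mu^{\otimes(i-1)}\otimes T'_\mu\nu\otimes Q_\mu^{\otimes(n-i)}\big)=\nu(a).$$
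By the Jordan decomposition, applied one class at a time, every direction is a linear combination of such differences. The identity therefore holds for all directions. For admissible $\nu$, it reads $\mathbb E[U\sum_iS_\nu(Z_i)]=\nu(a)$. The Cauchy–Schwarz inequality proves (ii).

**A uniform expansion.** Let $\mathcal A$ be as in Section 3.3. Write
$$W=W_\mu,\qquad \Sigma=\mathbb E[W\otimes W],\qquad c_a=\mathbb E[L_aW],$$
$$\beta_a=(\Sigma+\rho)^{-1}c_a,\qquad \xi_a=L_a-\mu(a)-\langle\beta_a,W\rangle.$$
The vector $\beta_a$ solves a ridge regression, so for every $\beta$,
$$\operatorname{Var}\xi_a+\rho\|\beta_a\|^2\le\operatorname{Var}(L_a-\langle\beta,W\rangle)+\rho\|\beta\|^2.\tag{6}$$
Taking $\beta=0$ gives $\operatorname{Var}\xi_a\le\operatorname{Var}L_a$ and $\|\beta_a\|+\|\xi_a\|_\infty\le C\rho^{-1/2}$.

Let $\Delta$ be $n^{-1/2}$ plus the largest, over $k$ and $y$, of
$$\|e[\hat\mu_{k,y}-P_y]\|,\qquad\|\mathbb P_kW\|,\qquad\|\mathbb P_k(W\otimes W)-\Sigma\|_{\rm HS}.$$
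These are norms of averages of bounded centered Hilbert-space vectors, so $\mathbb E\Delta\le Cn^{-1/2}$.

Let $\Delta_{\mathcal A}=\max_k\sup_a\|\mathbb P_k(L_aW)-c_a\|$. For each $k$, this is the supremum of an empirical process indexed by the products $L_a\langle v,W\rangle$ with $\|v\|\le1$. Symmetrize, use $4pq=(p+q)^2-(p-q)^2$, and apply the contraction lemma to the squares. The two factor classes have Rademacher complexities at most $C\mathfrak G_n$ and $Cn^{-1/2}$. Hence $\mathbb E\Delta_{\mathcal A}\le C(\mathfrak G_n+n^{-1/2})$.

By McDiarmid's inequality, for $t\ge1$ and with probability at least $1-e^{-t}$,
$$\Delta\le C\sqrt{t/n},\qquad \Delta_{\mathcal A}\le C\big(\mathfrak G_n+\sqrt{t/n}\big).\tag{7}$$

Allowing repeated indices changes the average in $D_k$ by at most $C/n$ and turns it into $\Phi[Q_{\hat\mu_k}]$. Both $\Phi[Q_\mu]$ and $W_\mu(z)$ are polynomials in the bounded vectors $e[P_y]$. Taylor expansion therefore gives
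$$\|D_k-\mathbb P_kW\|\le C\Delta^2,\qquad\|D_k\|\le C\Delta,\qquad\sup_z\|\widehat W_k(z)-W(z)\|\le C\Delta.$$
It follows that $\|\widehat\Sigma_k-\Sigma\|\le C\Delta$, that $\|\hat c_{k,a}-c_a\|\le\Delta_{\mathcal A}+C\Delta$, and that
$$\max_i|\omega_i-1|\le C\Delta/\rho.\tag{8}$$
The identity $\hat\beta_{k,a}-\beta_a=(\widehat\Sigma_k+\rho)^{-1}\{\hat c_{k,a}-c_a-(\widehat\Sigma_k-\Sigma)\beta_a\}$ yields
$$\sup_a\|\hat\beta_{k,a}-\beta_a\|\le C(\rho^{-1}\Delta_{\mathcal A}+\rho^{-3/2}\Delta).\tag{9}$$
By (5),
$$\widehat R(a)-\mu(a)-\mathbb P\xi_a=-\tfrac12\sum_k\big\{\langle\hat\beta_{k,a}-\beta_a,D_{3-k}\rangle+\langle\beta_a,D_k-\mathbb P_kW\rangle\big\}.$$
Combining these bounds with $\rho=n^{-1/4}$, we obtain, with probability at least $1-e^{-t}$,
$$\sup_a|\widehat R(a)-\mu(a)-\mathbb P\xi_a|\le Ct\,r_n.\tag{10}$$
Integrating the tail shows that the left side has $L^2$ norm at most $Cr_n$. For a single function, $\mathfrak G_n\le Cn^{-1/2}$, and hence
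$$\big|\sqrt n\operatorname{sd}\widehat R(a)-\operatorname{sd}\xi_a\big|\le C\|a\|_\infty n^{-1/8}.\tag{11}$$

**Part (iii).** Fix $\beta$ and apply (6) at $(\mu_n,a_n)$. We have $Q_{\mu_n}\to Q_\mu$, while $W_{\mu_n}\to W_\mu$ and $L_{a_n}\to L_a$ uniformly. The right side of (6) thus tends to $\operatorname{Var}_\mu(L_a-\langle\beta,W_\mu\rangle)$. Taking the infimum over $\beta$ and using Lemma 3 gives
$$\limsup_n\operatorname{Var}_{\mu_n}\xi_{a_n}\le V_\mu(a).\tag{12}$$
Now (11) proves (iii). $\square$

## D. Proof of Lemma 5

We use the following *Gaussian comparison* here and in Appendix E. The mean of a convex function of a centered Gaussian vector is nondecreasing in its covariance. This follows from Jensen's inequality after adding an independent Gaussian vector.

Let $\Xi=\sup_a|\mathbb P\xi_a|$. Gaussian symmetrization gives
$$\mathbb E\Xi\le\sqrt{2\pi}\,\mathbb E\sup_a\Big|\frac1n\sum_ig_i\{L_a(Z_i)-\langle\beta_a,W(Z_i)\rangle\}\Big|.$$
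The vector $\check\beta_a=(\mathbb P(W\otimes W)+\rho)^{-1}\mathbb P(L_aW)$ satisfies (9), by the same argument. Given the data, $\mathbb E_g\|n^{-1}\sum_ig_iW(Z_i)\|\le Cn^{-1/2}$. Replacing $\beta_a$ by $\check\beta_a$ therefore costs at most $Cr_n$.

After this replacement, the vector of residuals is $A\,(L_a(Z_i))_{i\le n}$, where $A=\rho(K/n+\rho)^{-1}$ and $K$ is the Gram matrix of the $W(Z_i)$. The matrix $A$ does not depend on $a$, and $0\preceq A\preceq I$. Gaussian comparison of $Ag$ with $g$ gives
$$\mathbb E\Xi\le\sqrt{2\pi}\,\mathfrak G_n+Cr_n.$$
By (10), $|E_n-\mathbb E\Xi|\le Cr_n$, which proves the bound on $E_n$. The bound on $\sigma_n$ follows from (6) and (11).

Bousquet's (2002) inequality applies to centered functions bounded by $B$ with variances at most $\sigma^2$. It states that, with probability at least $1-e^{-t}$,
$$\Xi\le\mathbb E\Xi+\sqrt{2t(\sigma^2+2B\,\mathbb E\Xi)/n}+Bt/(3n).$$
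Here $B=Cn^{1/8}$, and we may take $\sigma=\sigma_n+Cn^{-1/8}$ by (11). Also,
$$2\sqrt{tB\,\mathbb E\Xi/n}\le n^{-1/4}\mathbb E\Xi+tBn^{-3/4}\le Ct\,r_n.$$
Taking $t=\ln(4/\delta)$ and adding (10) completes the proof. $\square$

## E. Proof of Theorem 6

Part (a) follows from Lemma 5 and the definition of $\hat f$. By a diagonal argument, it suffices to prove the remaining upper bounds along an arbitrary sequence $\mu_n\to\mu$.

**Upper bounds in (b).** Each $L_f$ is a fixed linear combination of the values $\ell_f(x_j,y)$. Hence (E) implies that
$$J(\epsilon)=\int_0^\epsilon\sup_G\sqrt{\ln\big(2N(v,\{L_f-L_{f'}\},L^2(G))\big)}\,dv$$
is finite. It is also concave and tends to zero with $\epsilon$.

Fix $\mathcal F'\subset\mathcal F$. Choose a finite $\epsilon$-net $\mathcal N\subset\mathcal F'$ for the distance $\|L_f-L_{f'}\|_{L^2(Q_\mu)}$. Let $\mathcal A_\epsilon$ consist of the differences between each $\ell_f$, $f\in\mathcal F'$, and the loss of its nearest net point.

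Dudley's entropy bound gives $\sqrt n\,\mathfrak G_n(\mathcal A_\epsilon)\le C\,\mathbb EJ(\hat\epsilon)$, where $\hat\epsilon^2=\sup_{\mathcal A_\epsilon}\mathbb PL_a^2$. In particular, $\mathfrak G_n=O(n^{-1/2})$. Symmetrization and contraction then give $\mathbb E_{\mu_n}\hat\epsilon^2\le\epsilon^2+o(1)$. By Jensen's inequality and Lemma 5,
$$\limsup\sqrt n\,E_n(\mathcal A_\epsilon)\le CJ(\epsilon),\qquad\limsup\sigma_n(\mathcal A_\epsilon)\le\epsilon.$$
Since $\widehat R$ is linear in $a$, the second bound and Theorem 4(iii) on $\mathcal N$ prove the claim about $\sigma_n$.

The covariance matrices of $(\xi_{\ell_f})_{f\in\mathcal N}$ under $\mu_n$ are bounded. By (12), applied to linear combinations, each subsequential limit is at most the covariance of $\mathbb G_\mu$ on $\mathcal N$. Lindeberg's condition holds because $\|\xi_a\|_\infty\le Cn^{1/8}$, and bounded second moments give uniform integrability of the normalized maxima. Apply the central limit theorem, (10) and Gaussian comparison, and let $\epsilon\downarrow0$. This gives
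$$\limsup\sqrt n\,\mathbb E\sup_{\mathcal F'}(R_{\mu_n}-\widehat R)\le\mathbb E\sup_{\mathcal F'}\mathbb G_\mu,\tag{13}$$
and the same inequality with absolute values on both sides. The latter, with $\mathcal F'=\mathcal F$, is the required bound.

**Upper bound in (c).** Fix $\tau>0$, and choose $f_n$ with $\mathcal E_{\mu_n}(f_n)\le1/n$. For large $n$ we have $f_n\in\mathcal F_\tau$. By (a), also $\hat f\in\mathcal F_\tau$ with probability at least $1-1/n$. On this event,
$$\mathcal E_{\mu_n}(\hat f)\le\sup_{\mathcal F_\tau}(R_{\mu_n}-\widehat R)-(R_{\mu_n}-\widehat R)(f_n)+1/n.$$
The right side is always nonnegative, and its middle term has mean zero. Apply (13) and let $\tau\downarrow0$.

**Upper bound in (d).** Fix $\epsilon\in(0,1)$. There are a ball $\mathcal B\subset\Theta$ around $\vartheta^*$ and numbers $\tau,c>0$ such that every function within $\tau$ of $R_\mu$ in $C^2(\Theta)$ has the following properties:

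- Its minimizer lies in the interior of $\mathcal B$.
- Its Hessian on $\mathcal B$ lies between $(1-\epsilon)H$ and $(1+\epsilon)H$.
- Outside $\mathcal B$, it exceeds its minimum by at least $c$.

For large $n$, the risk $R_{\mu_n}$ is such a function, and its minimizer $\vartheta_n$ tends to $\vartheta^*$. The estimator $\widehat R$ is also such a function, except with probability $o(1/n)$. Indeed, Hoeffding's inequality on a finite net of $\Theta$ controls the unweighted average in $C^2$. Moreover, (7) and (8) with $t=n^{1/4}$ give $\max_i|\omega_i-1|\le Cn^{-1/8}$.

Outside the exceptional event, strong convexity of $\widehat R$ and smoothness of $R_{\mu_n}$ give
$$\mathcal E_{\mu_n}(\hat f)\le\frac{1+\epsilon}{2(1-\epsilon)^2}\big\|H^{-1/2}\nabla\widehat R(\vartheta_n)\big\|^2.$$
The coordinates of this vector are $\widehat R(a_{n,j})$, where $a_{n,j}=(H^{-1/2}\nabla\ell_{\vartheta_n})_j$. They have mean zero, and $a_{n,j}$ converges uniformly to $(H^{-1/2}\nabla\ell_{\vartheta^*})_j$. By Theorem 4(iii), $n$ times the expected squared norm has upper limit at most $\operatorname{tr}(H^{-1}\Omega)$. Let $\epsilon\downarrow0$.

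**Submodels for the lower bounds.** Call a direction *tame* at $\mu$ if $\nu_y=h_yP_y$ with each $h_y$ bounded. For tame $\nu_1,\dots,\nu_q$ and small $t\in\mathbb R^q$, the family $\mu+\sum_it_i\nu_i$ consists of probability measures. The block density relative to $Q_\mu$ is a polynomial in $t$ with bounded coefficients. This submodel is therefore differentiable in quadratic mean at zero, with scores $S_{\nu_i}$.

Suppose $P_y\ge cP$ for all $y$, and let $\nu$ be admissible. By (4),
$$\nu_y=\sum_j\alpha_{yj}\,\mathbb E[S_\nu\mid X_j=\cdot\,]\,Q^{(j)},$$
where $Q^{(j)}\le P/\min_y\pi_y$ is the $j$-th marginal of $Q_\mu$. Hence $\nu_y=h_yP_y$ with $h_y\in L^2(P_y)$. The score equals $\mathbb E[\sum_jh_{Y_j}(X_j)\mid Z]$, which is continuous in $h$ for the $L^2$ norms. Truncating and recentering $h$ thus approximates $\nu$ by tame directions, both in total variation and in score.

Now let $\mu$ be arbitrary, and let $\nu_1,\dots,\nu_q$ have orthonormal scores. Replace each instance of a block independently, with probability $1/k$, by a fresh draw from $P$. This Markov kernel maps $Q_\mu$ to $Q_{\mu_k}$, where
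$$\mu_k=\big((1-1/k)P_y+P/k\big)_y.$$
It maps $T'_\mu\nu_i$ to $T'_{\mu_k}((1-1/k)\nu_i)$. The new scores are conditional expectations of the old ones, so their information matrix is at most $I$.

The previous paragraph applies at $\mu_k$. After approximating and rescaling by $1-o(1)$, we obtain tame directions $\nu_{k,i}$ at $\mu_k$, with information matrices $\mathcal I_k$, such that
$$\mu_k\to\mu,\qquad\nu_{k,i}\to\nu_i,\qquad0\prec\mathcal I_k\preceq I.\tag{14}$$
Positivity holds for large $k$, because the directions remain linearly independent and a score determines its direction by (4).

We use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11). Suppose a model is differentiable in quadratic mean at $0$ with information $\mathcal I\succ0$, and $\chi$ is differentiable at $0$. Let $F\ge0$ have convex symmetric sublevel sets. Then any estimators $U_n$ satisfy
$$\sup_{\mathcal H\text{ finite}}\liminf_n\max_{\lambda\in\mathcal H}\mathbb E_{\lambda/\sqrt n}F\big(\sqrt n\{U_n-\chi(\lambda/\sqrt n)\}\big)\ge\mathbb EF\big(N(0,\dot\chi\,\mathcal I^{-1}\dot\chi^\top)\big).$$
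For large $k$, these local alternatives in the submodel (14) eventually lie in any prescribed neighborhood of $\mu$.

**Lower bound in (b).** Fix a finite $\mathcal N\subset\mathcal F$. Choose the $\nu_i$ so that their scores form an orthonormal basis of the span of $\{\Pi L_f:f\in\mathcal N\}$. If this span is zero, there is nothing to prove.

In the $k$-th submodel, let $\chi$ be the vector of risks on $\mathcal N$, so that $\dot\chi=(\nu_{k,i}(\ell_f))_{f,i}$. By (14), $\dot\chi\mathcal I_k^{-1}\dot\chi^\top\succeq\dot\chi\dot\chi^\top$. By Lemma 3, the latter matrix tends to the covariance of $\mathbb G_\mu$ on $\mathcal N$. Take $F=\|\cdot\|_\infty$, use Gaussian comparison, and let $k\to\infty$. Finally, take the supremum over $\mathcal N$.

**Lower bound in (d).** Choose the $\nu_i$ in the same way for the coordinates of $\nabla\ell_{\vartheta^*}$. The matrix $B$ with columns $\nu_i(\nabla\ell_{\vartheta^*})$ then satisfies $BB^\top=\Omega$.

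Let $\chi(t)$ minimize the risk in the $k$-th submodel. By the implicit function theorem, $\chi$ is differentiable at zero, and $\dot\chi\to-H^{-1}B$ as $k\to\infty$. For large $k$ and small $t$, the three properties listed above show that every $\vartheta\in\Theta$ has excess risk at least
$$\min\Big\{\tfrac{1-\epsilon}2(\vartheta-\chi(t))^\top H(\vartheta-\chi(t)),\ c\Big\}.$$
Apply the minimax theorem with $F(v)=\min\{v^\top Hv,j\}$. Letting $j\to\infty$, then $k\to\infty$, and then $\epsilon\downarrow0$ gives the lower bound $\frac12\operatorname{tr}(H^{-1}\Omega)$.

**Lower bound in (c).** Here tame scores are dense in $\mathcal S_\mu$. Gram–Schmidt gives an orthonormal basis $(S_{\nu_i})$ of tame scores, and we may represent $\mathbb G_\mu(f)=\sum_ig_i\nu_i(\ell_f)$. For finite $q$, put
$$v(f)=(\nu_i(\ell_f))_{i\le q},\qquad\mathcal K=\bigcap_{\tau>0}\overline{v(\mathcal F_\tau)},\qquad\Lambda^{(q)}=\mathbb E\max_{v\in\mathcal K}\langle g,v\rangle.$$
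By compactness, $\Lambda^{(q)}=\lim_{\tau\downarrow0}\mathbb E\sup_{\mathcal F_\tau}\langle g,v(f)\rangle$. The projections of the totally bounded set $\{L_f\}$ onto the remaining basis vectors shrink uniformly to zero, and projection does not increase covering numbers. Dudley's bound therefore gives $\Lambda^{(q)}\to\Lambda_\mu$.

Under $\mu+n^{-1/2}\sum_{i\le q}\lambda_i\nu_i$, the risk is $R_\mu(f)+n^{-1/2}\langle\lambda,v(f)\rangle$. Consequently,
$$\sqrt n\,\mathcal E(\tilde f)\ge\langle\lambda,v(\tilde f)\rangle-\min_{v\in\mathcal K}\langle\lambda,v\rangle.\tag{15}$$

Fix a neighborhood of $\mu$. Pass to a subsequence along which the scaled worst-case excess risk tends to its lower limit, which we may assume finite. Then $\mathcal E_\mu(\tilde f)\to0$ in probability under $\mu$. Along a further subsequence, $v(\tilde f)$ and the normalized score sum converge jointly in law to a pair $(v^*,Y)$ with $v^*\in\mathcal K$.

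By local asymptotic normality and Le Cam's third lemma, the limit law under the alternative $\lambda$ is obtained by tilting with $\exp(\langle\lambda,Y\rangle-\|\lambda\|^2/2)$. Thus $Y\sim N(\lambda,I)$, and the conditional law of $v^*$ given $Y$ does not depend on $\lambda$. Since $v(\tilde f)$ is bounded, we may pass to the limit in the expectation of the right side of (15) for each $\lambda$.

Now average over $\lambda\sim N(0,I)$. We have $\mathbb E[\lambda\mid Y]=Y/2\sim N(0,I/2)$, so
$$\mathbb E\langle\lambda,v^*\rangle=\mathbb E\langle Y/2,v^*\rangle\ge-\Lambda^{(q)}/\sqrt2.$$
The lower limit is therefore at least $(1-2^{-1/2})\Lambda^{(q)}=\Lambda^{(q)}/(2+\sqrt2)$. Letting $q$ exhaust the basis completes the proof. $\square$

## F. Proof of Theorem 7

**Part (i).** Fix a probability measure $G$ and a bounded $v$ with $Gv=0$. For small $|t|$, consider the class-conditional distributions $(1+ytv/\pi_y)G$. They give $P=G$ and $\Gamma=tvG$. By (1) and (2), the linear terms of the unbiasedness identity give
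$$\kappa^{-1}\,\mathbb E_{G^{\otimes3}}[v(x)\phi]=G(v\tilde a).$$
Hence $\mathbb E_{G^{\otimes3}}[\phi\mid x]$ equals $\kappa\tilde a(x)$ plus a constant, and $\operatorname{Var}_{G^{\otimes3}}\phi\ge\kappa^2\operatorname{Var}_G\tilde a$.

Under the original $\mu$, all three labels equal $y$ with probability $\pi_y^3/\zeta\ge\pi_y^3$. The triplet then has law $P_y^{\otimes3}$. Take $G=P_y$ and apply the law of total variance. The independent unlabeled sample can only add variance.

**Part (ii).** For a direction $\nu$, put $\dot P=\sum_y\pi_y\nu_y$ and $\dot\Gamma=\pi_+\pi_-(\nu_+-\nu_-)$. Then $\nu(a)=\dot P\bar a+\dot\Gamma\tilde a$. Note that $\gamma^2=b^2+4Pu^2$, and define
$$\varphi=\gamma^{-2}\Big(\tilde a-P\tilde a-\frac{4P(u\tilde a)}{\gamma^2+4Pu^2}\,u\Big).$$
This function satisfies $P\varphi=0$ and $\gamma^2\varphi+4P(u\varphi)u=\tilde a-P\tilde a$. Multiplying the last identity by $\varphi$ and integrating gives $\|\varphi\|_{L^2(P)}\le\operatorname{sd}_P(\tilde a)/\gamma^2$. Set
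$$\phi_0(x,x',x'')=\zeta\big\{b(\varphi(x)-\varphi(x'))-4\varphi(x')u(x'')\big\}.$$
Differentiate the marginals in Lemma 2 along $\nu$, keeping $\phi_0$ fixed. Since $P\varphi=Pu=0$, the derivative of $P_{US}\phi_0$ is
$$b^2\dot\Gamma\varphi+4(\dot\Gamma\varphi)(\Gamma u)+4(\Gamma\varphi)(\dot\Gamma u)=\dot\Gamma\{\gamma^2\varphi+4P(u\varphi)u\}=\dot\Gamma\tilde a.$$
The domination in Lemma 2 gives
$$P_{US}\phi_0^2\le\zeta(2b^2+16Pu^2)P\varphi^2\le4\gamma^2P\varphi^2\le4\operatorname{Var}_P(\tilde a)/\gamma^2.$$

Let $F_1$ be the average of $\phi_0$ over the $s$ triplets of a block. Let $F_2$ be the average of $\bar a$ over its $2s+s_U$ non-anchors. For admissible $\nu$, we have $\mathbb E[(F_1+F_2)S_\nu]=\nu(a)$. Hence $V_\mu(a)^{1/2}\le\operatorname{sd}F_1+\operatorname{sd}F_2$.

The values of $\bar a$ at two companions have covariance $-(\Gamma\bar a)^2/\zeta\le0$. Thus $\operatorname{Var}F_2\le\operatorname{Var}_P(\bar a)/(2s+s_U)$, which proves (ii).

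**Part (iii).** Partition $\mathcal X$ into $A_+,A_-$ with $P_y(A_y)=1$. Let $\nu$ be admissible. By (4), $\nu_y\ll P$, so the restriction of $\pi_{-y}\nu_{-y}$ to $A_y$ can be written as $v_y\pi_yP_y$.

The set $A_+\times A_-\times A_-$ is $P_{US}$-null, so the derivative of $P_{US}$ along $\nu$ vanishes on it. The label patterns that contribute to this derivative are $(-,-,-)$, $(+,+,-)$ and $(+,-,+)$. They give
$$v_+(x)+v_-(x')+v_-(x'')=0\qquad P_+\otimes P_-\otimes P_-\text{-almost surely}.$$
Thus $v_+$ and $v_-$ are constant, with $v_++2v_-=0$. Exchanging the classes gives $v_-+2v_+=0$, so both vanish.

Consequently $\nu_y=h_yP_y$ with $P_yh_y=0$. The labels are functions of the instances, so $S_\nu=\sum_jh_{Y_j}(X_j)$. The summands are independent and centered given the labels. Hence
$$\mathbb ES_\nu^2=\sum_y\frac{N_y}nP_yh_y^2,\qquad\nu(a)=\sum_y\pi_yP_y\big(h_y\,a(\cdot,y)\big).$$
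Conversely, all centered $h_y\in L^2(P_y)$ give admissible directions. The Cauchy–Schwarz inequality and its equality case prove (iii). $\square$

## G. Proof of Corollary 8

Since $\gamma\le1$, Theorem 7(ii) gives
$$V_\mu(\ell_f)^{1/2}\le\frac3{\gamma\sqrt s},\qquad V_\mu(\ell_f-\ell_{f'})^{1/2}\le\frac{5L_\ell\|f-f'\|_{L^2(P)}}{\gamma\sqrt s}.$$
Consider the centered Gaussian process with covariance $P(ff')$. By the central limit theorem, its expected maximum over a finite $\mathcal N\subset\mathcal F$ equals $\lim_N\sqrt N\,\mathfrak R_N(\mathcal N)\le C_{\mathcal F}$. The Sudakov–Fernique inequality then yields $\mathbb E\sup\mathbb G_\mu\le5L_\ell C_{\mathcal F}/(\gamma\sqrt s)$. Therefore
$$\mathbb E\sup|\mathbb G_\mu|\le2\,\mathbb E\sup\mathbb G_\mu+\sup_fV_\mu(\ell_f)^{1/2}\le\frac{10L_\ell C_{\mathcal F}+3}{\gamma\sqrt s}.$$
Insert these bounds into Theorem 6(a) and (b), using $N_{US}=sn$ and the fact that $r_n=o(n^{-1/2})$ under (E). $\square$

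## H. Limitations and Future Work

The priors are assumed known, and the ratio $N_U/N_{US}$ is fixed. Unbiasedness, the Cramér–Rao bound and Theorem 6(a) hold in finite samples, but the optimal constants are reached asymptotically, and we give no rate for this convergence. The lower-order terms depend on $b$ and on the block size. Some dependence on $b$ is unavoidable, since at $b=0$ exchanging $P_+$ and $P_-$ leaves the law of the data unchanged.

We report no experiments. Closing the factor $2+\sqrt2$ in Theorem 6(c) and computing the weights at large scale remain open.
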